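\documentclass[oneside,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Mgf}{M_{\mathrm{gf}}}
\newcommand{\kp}{k_f^{=}}
\newcommand{\kc}{k_f^{\ge}}
\newcommand{\clip}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\let\emptyset\varnothing

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{example}{Example}

\begin{document}

\title[The Price of Uniform Fairness]{The Price of Uniform Fairness in Independence Systems with Group Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A lottery over the solutions of a combinatorial problem can give all individuals the same chance of selection, or it can maximize the smallest chance.
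Hojny, Spieksma and Wessel proved that the two optimal probabilities, $p_U$ and $p_R$, are equal for independence systems.
Their theorem no longer applies once solutions must meet group constraints such as lower quotas.
We determine how far it extends.
Our main result characterizes all constraints on group counts under which every independence system satisfies $p_U\in\{0,p_R\}$.
For every other constraint, we give a minimax description of the worst ratio $p_R/p_U$ over instances with $p_U>0$, and an explicit estimate within a factor of two.
We compute this ratio exactly for all systems of lower and upper quotas and for all constraints on the size of a solution.
Finally, for matchings with quotas on any number of vertex groups, we prove that $p_U=0$ or $p_U\ge\frac23p_R$, and that the constant is best possible.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
When a solution is drawn by lot, the simplest promise to the participants is that all of them have the same chance of being selected.
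The largest probability that can be promised in this way is the \emph{uniform fairness}~$p_U$.
A weaker promise is that everybody's chance is at least a given value, and the largest such value is the \emph{Rawlsian justice}~$p_R$.
Hojny, Spieksma and Wessel~\cite[Theorem~5]{HSW} showed that the stronger promise is free, that is, $p_U=p_R$, whenever every subset of a solution is a solution.

One representation requirement can change this completely.
Suppose that a laboratory is assigned to one team per day.
There are $n$ trainees, their $n$ mentors, a director and a visitor.
The possible teams are all trainees with the director, all mentors together, a trainee with his or her mentor, the visitor with the director, and all subsets of these.
Now require that every team contains a mentor or the director.
Three such teams cover everybody, so $p_R\ge\frac13$.
Under equal chances, however, the director can never appear without the visitor.
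Each trainee then has to appear with his or her own mentor, and $p_U=\frac1{n+1}$.

This raises two questions.
Under which group constraints does the equality of $p_U$ and $p_R$ survive?
And when it does not, how much can be lost by insisting on equal chances?
We answer both for arbitrary constraints on the numbers of selected members of the groups.
Such a constraint is a set $Q\subseteq\N^k$ of permitted count vectors, which we call a \emph{rule}.
Its \emph{price} $\Gamma(Q)$ is the supremum of $p_R/p_U$ over all independence systems restricted by~$Q$ that have $p_U>0$.
The case $p_U=0$ has to be set aside, since it occurs for every rule that is not downward closed (Corollary~\ref{cor:converse}).
The theorem of~\cite{HSW} says that $\Gamma(\N)=1$.

We prove the following results.
\begin{itemize}
\item We characterize the rules of price one (Theorem~\ref{thm:main}). On each connected component of the rule, either a nonnegative weighted count is fixed, or the rule is closed under taking subsets of size at least two.
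\item For every rule we give a minimax description of the price (Theorem~\ref{thm:minimax}) and an explicit estimate within a factor of two (Theorem~\ref{thm:estimate}). For an arbitrary set system this yields $p_U=0$ or $p_U\ge p_R/(d+1)$, provided that every subset of a solution can be made a solution by at most $d$ deletions. The bound is sharp, and $d=0$ is the theorem of~\cite{HSW}.
\item We compute the price of every system of lower and upper quotas (Theorem~\ref{thm:quotas}) and of every constraint on the solution size (Theorem~\ref{thm:sizes}). In particular, if solutions have at most $r$ elements, then a guarantee on the size of the outcome has price at most $\sqrt r$, and this is asymptotically sharp.
\item All prices are already realized by independent sets in graphs (Theorem~\ref{thm:graphs}). For matroids, matching for vertices and matching for edges, the ratio is at most $1$, $\frac32$ and $3$, respectively, whatever the quotas are (Theorems~\ref{thm:structured} and~\ref{thm:matching}).
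\end{itemize}

The rest of this section fixes notation and describes the constraints that motivate the model.
Section~\ref{sec:related} discusses earlier work.
Section~\ref{sec:framework} develops the minimax description, which Section~\ref{sec:general} uses to prove the characterization.
Section~\ref{sec:groups} treats specific constraints and problems, and Section~\ref{sec:conclusion} lists what remains open.

\subsection{Notation and Terminology}
We write $\N=\{0,1,2,\dots\}$ and $[k]=\{1,\dots,k\}$.
Vectors are compared componentwise, and $e_i$ is the $i$th unit vector.
For $q\in\N^k$, let $|q|=\sum_iq_i$ and $\supp q=\{i:q_i>0\}$.
For $\alpha\in\R^A$ and $S\subseteq A$, let $\alpha(S)=\sum_{a\in S}\alpha_a$.
The \emph{clipping} of a real number $t$ is $\clip t=\min\{1,\max\{0,t\}\}$.
It satisfies
\begin{equation}\label{eq:clip}
t_1+\dots+t_n=1\quad\Longrightarrow\quad\clip{t_1}+\dots+\clip{t_n}\ge1,
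\end{equation}
because either some $t_j$ is at least~$1$, or clipping decreases no term.

A \emph{set system} $(A,M)$ consists of a finite nonempty set $A$ and a family $M$ of its subsets with $\emptyset\in M$.
It is an \emph{independence system} if $M$ is closed under taking subsets.
A \emph{lottery} is a probability distribution on~$M$.
It is \emph{uniform} if all elements of $A$ belong to the sampled set with the same probability.
Thus $p_U$ is the largest selection probability of a uniform lottery, and $p_R$ is the largest minimum selection probability of any lottery.
If $p_U>0$, then optimal lotteries of either kind put no weight on~$\emptyset$, since conditioning on a nonempty outcome would improve them.

\subsection{Problems and Applications}
Let $A$ be partitioned into groups $G_1,\dots,G_k$.
Two kinds of group constraints are considered in~\cite{HSW}.
\emph{Absolute constraints}, or \emph{quotas}, require $\ell_i\le|m\cap G_i|\le u_i$ of a solution~$m$.
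\emph{Relative constraints} require $|m\cap G_i|\le r_{ij}|m\cap G_j|$ for some pairs $i\ne j$ and numbers $r_{ij}\ge0$.
Individuals outside the protected groups form one more group, with quotas $0$ and~$\infty$.

Other constraints on counts are also natural.
A planner may want every outcome to serve at least $\ell$ people, or may only be able to serve people in batches of a fixed size.
Constraints on overlapping groups are constraints on the counts of the cells of their Venn diagram, so our general results cover them too.

We also return to the three graph problems of~\cite{HSW}.
In \emph{fair independent set}, the individuals are the vertices and the solutions are the independent sets.
In \emph{fair matching for edges}, they are the edges and the matchings.
In \emph{fair matching for vertices}, which models pairwise kidney exchange, they are the vertices and the vertex sets of matchings.

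\section{Related Work}\label{sec:related}
The closest work is that of Hojny et al.~\cite{HSW}, whose model we use.
Besides proving $p_U=p_R$ for independence systems, they show that $p_U=0$ or $p_U\ge\frac23$ in fair matching for vertices.
They point out that lower quotas destroy the independence property, and they ask how the Pareto fronts of the two measures differ.
We are not aware of earlier worst-case bounds on $p_R/p_U$ under such constraints.

Maximin lotteries were studied by Garc\'ia-Soriano and Bonchi for matchings and matroids~\cite{GB20} and for rankings with group constraints~\cite{GB21}, and by Flanigan et al.~\cite{Flanigan} for citizens' assemblies with quotas.
Budish et al.~\cite{Budish} identify quota structures under which every feasible vector of marginals can be implemented by a lottery.
Our observation on matroids rests on the same integrality principle.
Panda et al.~\cite{Panda} and Gorantla et al.~\cite{Gorantla} give algorithms that combine individual fairness ex ante with group fairness ex post.
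The price of fairness of Bertsimas et al.~\cite{Bertsimas}, studied for matroids by Castera et al.~\cite{Castera}, compares a fair solution with an unconstrained optimum.
Our price compares two fairness measures on the same set of solutions.

The certificates of Section~\ref{sec:framework} are modeled on the dual feasible functions used in bin packing, see Lueker~\cite{Lueker} and Fekete and Schepers~\cite{FS}.
Here they turn a signed dual solution into a nonnegative one.
The idea of comparing $p_U$ and $p_R$ through the signs of a dual solution comes from~\cite{HSW}.

\section{A Framework for Comparing the Two Measures}\label{sec:framework}
A \emph{fractional partition} of $(A,M)$ is a vector $w\in\R_+^M$ with $\sum_{m\ni a}w_m=1$ for all $a\in A$.
For a \emph{fractional cover}, these sums need only be at least~$1$.
Let $\kp$ and $\kc$ be the minimum total weights.
By rescaling lotteries~\cite[Lemmas~1 and~2]{HSW}, we have $p_U>0$ if and only if a fractional partition exists, and then $p_R/p_U=\kp/\kc$.
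In that case LP duality gives
\begin{align}
\kp&=\max\{\alpha(A):\alpha\in\R^A,\ \alpha(m)\le1\text{ for all }m\in M\},\label{eq:dualp}\\
\kc&=\max\{\beta(A):\beta\in\R_+^A,\ \beta(m)\le1\text{ for all }m\in M\}.\label{eq:dualc}
\end{align}

A \emph{rule} is a set $Q\subseteq\N^k$, with $k\ge1$, such that $0\in Q$ and every $i\in[k]$ lies in the support of some $q\in Q$.
A \emph{labeled set} is a finite set $X$ in which each element $x$ has a group $g(x)\in[k]$.
Its \emph{count} $q(X)\in\N^k$ lists the number of its elements in each group.
We call $X$ \emph{allowed} if $q(X)\in Q$, and \emph{extendable} if $q(X)\le q$ for some $q\in Q$.
An \emph{instance} of $Q$ is an independence system $(A,I)$ on a labeled set~$A$.
Its values $p_U$ and $p_R$ are those of the set system
\[
\Mgf=\{m\in I:q(m)\in Q\}.
\]
The \emph{price} of $Q$ is
\[
\Gamma(Q)=\sup\{p_R/p_U:\text{instances of $Q$ with }p_U>0\}\in[1,\infty].
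\]
The convention $0\in Q$ does not weaken lower quotas, because the optimal lotteries of these instances avoid the empty set.

\subsection{Certificates}
A \emph{pattern} is a pair $(X,\alpha)$, where $X$ is allowed and $\alpha\in\R^X$ satisfies
\begin{equation}\label{eq:pattern}
\alpha(Y)\le1\qquad\text{for every allowed }Y\subseteq X.
\end{equation}
It is \emph{tight} if $\alpha(X)=1$.
For functions $\varphi_1,\dots,\varphi_k$ on $\R$, put $\varphi(X,\alpha)=\sum_{x\in X}\varphi_{g(x)}(\alpha_x)$.
A \emph{$\gamma$-certificate} consists of nondecreasing functions $\varphi_1,\dots,\varphi_k\colon\R\to[0,1]$ such that
\begin{enumerate}[label=(C\arabic*)]
\item\label{c1} $\varphi(X,\alpha)\ge1$ for every tight pattern;
\item\label{c2} $\varphi(X,\alpha)\le\gamma$ for every pattern.
\end{enumerate}
The inequality in~\ref{c2} then holds for every \emph{extendable} $X$ and every $\alpha$ satisfying~\eqref{eq:pattern}.
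Indeed, such a pair can be completed to a pattern by adding elements of value $-\sum_{x\in X}|\alpha_x|$.
We use~\ref{c2} in this form as well.

We first show that a certificate bounds the price.

\begin{lemma}\label{lem:sound}
If $Q$ has a $\gamma$-certificate, then $\Gamma(Q)\le\gamma$.
\end{lemma}
\begin{proof}
Take an instance with $p_U>0$, an optimal fractional partition $w$, and an optimal solution $\alpha$ of~\eqref{eq:dualp}.
Every allowed subset of a member of $\Mgf$ lies in $\Mgf$, so $(m,\alpha)$ is a pattern for each $m\in\Mgf$.
By complementary slackness, it is tight when $w_m>0$.
Put $\beta_a=\varphi_{g(a)}(\alpha_a)$.
By~\ref{c2}, the vector $\beta/\gamma$ is feasible for~\eqref{eq:dualc}.
With~\ref{c1} we obtain
\[
\gamma\,\kc\ge\beta(A)=\sum_mw_m\beta(m)\ge\sum_mw_m=\kp.\qedhere
\]
\end{proof}

Conversely, every valid bound on the price has a proof of this form.

\begin{theorem}\label{thm:minimax}
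For every rule $Q$ and every real $\gamma$, we have $\Gamma(Q)\le\gamma$ if and only if $Q$ has a $\gamma$-certificate.
\end{theorem}
\begin{proof}
One direction is Lemma~\ref{lem:sound}.
For the other, assume that $\Gamma(Q)\le\gamma$.

Let $\mathcal X$ be a finite nonempty family of nonempty patterns, and let $\mathcal T$ consist of its tight members.
The \emph{type} of an element is the pair formed by its group and its value.
Let $n_t(X)$ be the number of elements of type $t$ in the pattern~$X$.
Consider the LP that minimizes $\gamma'$ over nonnegative variables $f_t$, one for each type occurring in $\mathcal X$, subject to
\[
\sum_tn_t(X)f_t\ge1\quad(X\in\mathcal T),\qquad
\sum_tn_t(X)f_t\le\gamma'\quad(X\in\mathcal X).
\]
It is feasible and bounded, and its data are integers.
Let $\gamma^*$ be its value.
By duality, there are nonnegative rational vectors $y$ and $y'$ with
\begin{equation}\label{eq:yy}
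\sum_{X\in\mathcal T}y_X=\gamma^*,\qquad\sum_{X\in\mathcal X}y'_X=1,\qquad
\sum_{X\in\mathcal T}y_Xn_t(X)\le\sum_{X\in\mathcal X}y'_Xn_t(X)\quad\text{for all }t.
\end{equation}

We turn these vectors into an instance.
Let $N$ be a positive integer such that $Ny$ is integral.
Let $A$ be the disjoint union of $Ny_X$ copies of each $X\in\mathcal T$ and one further copy of each $X\in\mathcal X$.
The elements keep their groups and their values, which we collect in $\alpha\in\R^A$.
Let $I$ consist of the sets $S\subseteq A$ such that $\alpha(Y)\le1$ for all allowed $Y\subseteq S$.
This is an independence system, and $\Mgf$ is the family of all patterns contained in~$A$.
The copies partition $A$, so $p_U>0$.
Since $\alpha$ is feasible for~\eqref{eq:dualp}, we have $\kp\ge\alpha(A)=N\gamma^*+C$, where $C$ does not depend on~$N$.

For each $X\in\mathcal X$, spread the weight $Ny'_X+1$ evenly over all subsets of $A$ that have $n_t(X)$ elements of each type~$t$.
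Such subsets exist, and they lie in $\Mgf$.
By symmetry, elements of the same type are covered equally.
The elements of type $t$ together receive $\sum_{X\in\mathcal X}(Ny'_X+1)n_t(X)$, which by~\eqref{eq:yy} is at least their number.
Hence the weights form a fractional cover, and $\kc\le N+|\mathcal X|$.
Letting $N\to\infty$ gives $\gamma^*\le\Gamma(Q)\le\gamma$.

Replacing $f_t$ by $\min\{1,f_t\}$ preserves the constraints of the LP.
Thus any finitely many of the conditions in~\ref{c1} and~\ref{c2} are met by some function $f\colon[k]\times\R\to[0,1]$.
Each condition defines a closed subset of the compact product space $[0,1]^{[k]\times\R}$, so one function $f$ meets them all.
Finally, put $\varphi_i(s)=\sup_{s'\le s}f(i,s')$.
These functions are nondecreasing and satisfy~\ref{c1}.
They satisfy~\ref{c2} because lowering values in a pattern gives another pattern.
\end{proof}

From now on, to bound $\Gamma(Q)$ from below we may assume that it is finite and work with a $\Gamma(Q)$-certificate.

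\subsection{Reduction to Graphs}
The instances above are abstract set systems.
A standard covering graph construction shows that graphs are just as bad.

\begin{theorem}\label{thm:graphs}
The price of a rule does not change if $I$ is required to be the family of independent sets of a graph.
\end{theorem}
\begin{proof}
Take an instance with $p_U>0$.
Let $B$ be the bipartite incidence graph between $A$ and $\Mgf\setminus\{\emptyset\}$, with edge set~$F$.
Let $B'$ have the nodes $(v,\xi)$, where $v$ is a node of $B$ and $\xi\in\mathbb Z_2^F$.
For each edge $f=\{a,m\}$ of $B$ and each $\xi$, join $(a,\xi)$ to $(m,\xi+e_f)$.
A cycle of $B'$ projects to a closed walk in $B$ that never backtracks and uses every edge an even number of times.
The edges of this walk contain a cycle of $B$, so there are at least four of them.
Hence every cycle of $B'$ has length at least~$8$.

Put $A'=A\times\mathbb Z_2^F$, with groups inherited from~$A$, and call the neighborhoods of the nodes $(m,\xi)$ \emph{blocks}.
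Every element of $A'$ lies in a block.
Let $H$ be the graph on $A'$ in which two vertices are adjacent if no block contains both.
Its independent sets are exactly the subsets of blocks.
Indeed, if $a,b,c$ lie in an independent set and some block contains $a$ and $b$ but not $c$, then $B'$ has a cycle of length $4$ or~$6$.

Consequently, each allowed independent set of $H$ projects bijectively onto a member of $\Mgf$.
Projecting a fractional partition or cover of the new instance, and dividing it by $2^{|F|}$, gives one of the old instance.
Conversely, a fractional partition or cover $w$ of the old instance lifts to the new one, by giving weight $w_m$ to the block of each node $(m,\xi)$.
So both $\kp$ and $\kc$ are multiplied by $2^{|F|}$, and their ratio is unchanged.
\end{proof}

\section{Individual Fairness under Arbitrary Rules}\label{sec:general}
There are two simple kinds of certificates: constant functions and the clipping function.
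In this section we show that their combinations are optimal up to a factor of two.
We then use the same argument to identify the rules of price one.

\subsection{Estimating the Price}
For a labeled set $S$ and $\lambda\in[0,1]^k$, define
\begin{equation}\label{eq:rho}
\rho_\lambda(S)=\max\Bigl\{\sum_{x\in S}\lambda_{g(x)}\beta_x:\beta\in[0,1]^S,\ \beta(Y)\le1\text{ for all allowed }Y\subseteq S\Bigr\}.
\end{equation}
Let $\rho_\lambda(Q)$ be the supremum of $\rho_\lambda(S)$ over all extendable~$S$.
We omit $\lambda$ when it is the all-ones vector.
By duality, $\rho(S)$ is the least weight of a fractional cover of $S$ by allowed subsets and singletons.
Finally, let
\[
\Lambda(Q)=\inf_{z,\lambda}\Bigl(\sup_{q\in Q}z\cdot q+\rho_\lambda(Q)\Bigr),
\]
where the infimum is over all $z,\lambda\in[0,1]^k$ with
\begin{equation}\label{eq:zl}
z\cdot q+\lambda_i\ge1\qquad\text{for all }q\in Q\text{ and }i\in\supp q.
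\end{equation}
For finite $Q$, this is an LP in $2k+2$ variables.

\begin{lemma}\label{lem:upper}
Every rule satisfies $\Gamma(Q)\le\Lambda(Q)$.
In particular, $\Gamma(Q)\le\rho(Q)$.
Moreover, if $1\le\ell\le q_i\le u$ for some fixed $i$ and all nonzero $q\in Q$, then $\Gamma(Q)\le u/\ell$.
\end{lemma}
\begin{proof}
Given $z$ and $\lambda$ satisfying~\eqref{eq:zl}, put $\varphi_i(t)=\min\{1,z_i+\lambda_i\clip t\}$.
Let $(X,\alpha)$ be a pattern with count~$q$.
Suppose that it is tight.
Then either some term of $\varphi(X,\alpha)$ equals~$1$, or~\eqref{eq:clip} and~\eqref{eq:zl} give
\[
\varphi(X,\alpha)\ge z\cdot q+\min_{i\in\supp q}\lambda_i\ge1.
\]
This proves~\ref{c1}.
For any pattern, let $S=\{x\in X:\alpha_x>0\}$.
On $S$ we have $\clip{\alpha_x}\le\alpha_x$, so the clipped values are feasible for~\eqref{eq:rho}.
Therefore $\varphi(X,\alpha)\le z\cdot q+\rho_\lambda(S)$, and Lemma~\ref{lem:sound} applies.
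The two special cases are $z=0$, $\lambda=(1,\dots,1)$ and $z=e_i/\ell$, $\lambda=0$.
\end{proof}

The next lemma goes in the other direction.
It extracts a pair $(z,\lambda)$ from an arbitrary certificate.

\begin{lemma}\label{lem:extract}
Let $\varphi$ be a $\gamma$-certificate, and put $z_i=\varphi_i(0)$ and $\lambda_i=\varphi_i(1)-\varphi_i(0)$.
Then
\begin{enumerate}[label=(\roman*)]
\item $1\le z\cdot q+\lambda_i\le\gamma$ for all $q\in Q$ and $i\in\supp q$;
\item $\rho_\lambda(Q)\le\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), take a set with count $q$, give the value $1$ to one element of group $i$, and give the value $0$ to all others.
This is a tight pattern, on which $\varphi$ equals $z\cdot q+\lambda_i$.

For (ii), suppose that $S$ is an extendable set of minimum size with $\rho_\lambda(S)>\gamma$.
Let $\beta$ be optimal in~\eqref{eq:rho}.
Then $\beta_x>0$ for all $x\in S$, since otherwise $x$ could be deleted.
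Write $\lambda_x=\lambda_{g(x)}$ and $f_x=\varphi_{g(x)}(\beta_x)$.
Take optimal dual multipliers $w_Y\ge0$ for the constraints $\beta(Y)\le1$, and $v_x\ge0$ for the constraints $\beta_x\le1$.
By duality and complementary slackness,
\[
\sum_Yw_Y+\sum_xv_x=\rho_\lambda(S),\qquad\sum_{Y\ni x}w_Y+v_x=\lambda_x\quad(x\in S).
\]
The second identity gives
\begin{equation}\label{eq:split}
\varphi(S,\beta)=\sum_Yw_Yf(Y)+\sum_x(1-\lambda_x+v_x)f_x,
\end{equation}
and all terms on the right are nonnegative.
If $w_Y>0$, then $(Y,\beta)$ is a tight pattern, so $f(Y)\ge1$.
If $v_x>0$, then $\beta_x=1$, so $f_x\ge\lambda_x$.
As $v_x\le\lambda_x\le1$, we then have
\[
(1-\lambda_x+v_x)f_x\ge(1-\lambda_x+v_x)\lambda_x=v_x+(1-\lambda_x)(\lambda_x-v_x)\ge v_x.
\]
Hence~\eqref{eq:split} is at least $\rho_\lambda(S)>\gamma$, which contradicts~\ref{c2}.
\end{proof}

\begin{theorem}\label{thm:estimate}
Every rule satisfies $\frac12\Lambda(Q)\le\Gamma(Q)\le\Lambda(Q)$.
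If no coordinate is bounded on $Q$, then $\Gamma(Q)=\rho(Q)$.
\end{theorem}
\begin{proof}
The upper bounds are Lemma~\ref{lem:upper}.
For the lower bounds, apply Lemma~\ref{lem:extract} with $\gamma=\Gamma(Q)$.
The resulting pair satisfies~\eqref{eq:zl}, and both $\sup_qz\cdot q$ and $\rho_\lambda(Q)$ are at most~$\gamma$.
Thus $\Lambda(Q)\le2\gamma$.
If no coordinate is bounded, then $\sup_qz\cdot q\le\gamma$ forces $z=0$.
Then~\eqref{eq:zl} gives $\lambda=(1,\dots,1)$, so $\rho(Q)\le\gamma$.
\end{proof}

This has a consequence for set systems without any group structure.
Say that $(A,M)$ has \emph{defect at most $d$} if every subset of a member of $M$ can be turned into a member of $M$ by deleting at most $d$ elements.
Independence systems are the systems of defect zero.

\begin{corollary}\label{cor:defect}
A set system of defect at most $d$ satisfies $p_U=0$ or $p_U\ge p_R/(d+1)$.
For every $d$, the factor $d+1$ is best possible.
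\end{corollary}
\begin{proof}
Assume that $p_U>0$.
Put each element in its own group, and let $Q$ be the set of incidence vectors of~$M$.
Then $M=\Mgf$ for $I=2^A$.
Every extendable set consists of an allowed set and at most $d$ further elements, so $\Gamma(Q)\le\rho(Q)\le d+1$.

For sharpness, take $k=1$ and $Q=\{0,1\}\cup\{d+2,d+3,\dots\}$.
In every instance, $\Mgf$ has defect at most~$d$.
A set $S$ of size $d+1$ has $\rho(S)=d+1$, so $\Gamma(Q)\ge d+1$ by Theorem~\ref{thm:estimate}.
\end{proof}

\subsection{Rules of Price One}
Join $i,j\in[k]$ if some $q\in Q$ has both in its support.
The connected components of this graph are the \emph{components} of~$Q$.
For a component $C$, let $Q_C$ be the set of nonzero $q\in Q$ with $\supp q\subseteq C$.
These sets partition $Q\setminus\{0\}$.
We call $C$
\begin{itemize}
\item \emph{level} if there is $c\in\R_+^k$ with $c\cdot q=1$ for all $q\in Q_C$;
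\item \emph{almost closed} if $Q$ contains every $s\in\N^k$ such that $|s|\ge2$ and $s\le q$ for some $q\in Q_C$.
\end{itemize}
We can now prove our main result.

\begin{theorem}\label{thm:main}
Let $Q$ be a rule.
Every instance of $Q$ satisfies $p_U\in\{0,p_R\}$ if and only if every component of $Q$ is level or almost closed.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:minimax}, the first condition says that $Q$ has a $1$-certificate.

Suppose that every component is level or almost closed.
The groups occurring in a pattern lie in one component, so we may treat the components separately.
On a level component, take the constant functions $\varphi_i=c_i$, noting that $c_i\le1$ there.
Then $\varphi$ equals $1$ on every nonempty pattern.
On any other component, take $\varphi_i(t)=\clip t$.
Then~\ref{c1} follows from~\eqref{eq:clip}.
For~\ref{c2}, let $S$ be the set of elements of positive value in a pattern $(X,\alpha)$.
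If $|S|\le1$, then $\varphi(X,\alpha)\le1$.
Otherwise $S$ is allowed, and $\varphi(X,\alpha)\le\alpha(S)\le1$.

Conversely, let $\varphi$ be a $1$-certificate, and let $z$ and $\lambda$ be as in Lemma~\ref{lem:extract}.
Part~(i) of that lemma gives
\[
z\cdot q+\lambda_i=1\qquad\text{for all }q\in Q\text{ and }i\in\supp q.
\]
So $\lambda$ is constant on the support of each $q\in Q$, and hence takes a single value $\lambda_C$ on each component~$C$.
If $\lambda_C<1$, then $C$ is level, with $c=z/(1-\lambda_C)$.
Suppose that $\lambda_C=1$ and that $C$ is not almost closed.
Then there is an extendable set $S$, with groups in $C$ and $|S|\ge2$, that is not allowed.
All allowed subsets of $S$ are proper, so the constant vector $1/(|S|-1)$ is feasible in~\eqref{eq:rho}.
It follows that $\rho_\lambda(S)\ge|S|/(|S|-1)>1$, contrary to Lemma~\ref{lem:extract}(ii).
\end{proof}

\begin{example}
A rule whose nonzero vectors all have the same positive count in one fixed group has a single component, which is level.
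It therefore has price one, whatever else it requires.
The rule that nobody is selected alone, $Q=\N\setminus\{1\}$, is almost closed and also has price one.
The rule $\N\setminus\{1,2\}$ is of neither kind.
\end{example}

The theorem of~\cite{HSW} follows, together with a converse.

\begin{corollary}\label{cor:converse}
Consider the instances of $Q$ in which every element lies in a member of $\Mgf$.
If $Q$ is downward closed, then all of them satisfy $p_U=p_R$.
Otherwise, one of them satisfies $p_U=0<p_R$, or satisfies $0<p_U<p_R$.
The first alternative occurs if and only if $Q$ omits a unit vector.
\end{corollary}
\begin{proof}
Suppose first that $Q$ contains all unit vectors.
Then the singletons form a partition, so $p_U>0$ in all these instances.
A level component $C$ now has $c_i=1$ for $i\in C$, so $Q_C$ contains only unit vectors.
Hence the condition of Theorem~\ref{thm:main} holds exactly when $Q$ is downward closed.

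Suppose next that $e_i\notin Q$.
Take an allowed set $X$ with an element $x$ of group~$i$, and replace $x$ by $|X|$ copies.
Let $I$ consist of the sets that contain at most one copy.
Then every element lies in a member of $\Mgf$, so $p_R>0$.
In a fractional partition, the sets containing a copy would have total weight $|X|$.
Each of them meets $X\setminus\{x\}$, so their total weight is at most $|X|-1$.
Thus $p_U=0$.
\end{proof}

\section{Group Fairness}\label{sec:groups}
We now compute the price of quotas and of size constraints.
We then turn to problems in which the structure of the solutions gives bounds that do not depend on the quotas.

\subsection{Absolute and Relative Constraints}
The following lemma supplies the lower bounds.
It uses the behavior of a certificate at infinity.

\begin{lemma}\label{lem:infinity}
Suppose that $Q\setminus\{0\}$ has a componentwise least element $\ell$.
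Let $L=\supp\ell$ and $K=\{j\notin L:\ell+e_j\in Q\}$.
Then, for every nonzero $q\in Q$ and every $i\in L$,
\[
\Gamma(Q)\ge\min\Bigl\{\min_{j\in L}\frac{q_j}{\ell_j},\ \ \ell_i-1+\sum_{j\in(L\cup K)\setminus\{i\}}q_j\Bigr\}.
\]
\end{lemma}
\begin{proof}
Denote the two terms of the outer minimum by $\kappa$ and $d$, and let $\varphi$ be a $\gamma$-certificate.
Let $c_j$ and $b_j$ be the limits of $\varphi_j$ at $-\infty$ and $+\infty$.
Put $\sigma=c\cdot\ell$.
Let $\delta_j=b_j-c_j$ for $j\in L$, and $\delta_j=b_j$ for $j\in K$.

Fix $j\in L\cup K$.
Take a set $X$ with count $\ell$ if $j\in L$, and with count $\ell+e_j$ if $j\in K$.
For $t>0$, give one element $x$ of group $j$ the value $1+(|X|-1)t$, and give all other elements the value $-t$.
The only allowed subset containing $x$ is $X$ itself, so this is a tight pattern.
Letting $t\to\infty$ in~\ref{c1} gives $\sigma+\delta_j\ge1$.
Hence $\delta_j\ge\max\{0,1-\sigma\}$.

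Now take a set with count $q$.
Give the value $t$ to $\ell_i-1$ elements of group $i$ and to all elements of the other groups.
Give the value $-|q|t$ to the rest.
Every nonempty allowed subset has at least $\ell_i$ elements of group $i$, so its value is negative.
Thus this is a pattern, and letting $t\to\infty$ in~\ref{c2} gives
\begin{align*}
\gamma&\ge\sum_{j\in L}c_jq_j+(\ell_i-1)\delta_i+\sum_{j\in(L\cup K)\setminus\{i\}}q_j\delta_j\\
&\ge\sigma\kappa+\max\{0,1-\sigma\}\,d\ \ge\ \min\{\kappa,d\}.\qedhere
\end{align*}
\end{proof}

Upper quotas alone define a downward closed rule, which has price one.
The next theorem covers all other systems of quotas.

\begin{theorem}\label{thm:quotas}
Let $Q=\{0\}\cup\{q\in\N^k:\ell\le q\le u\}$, where $\ell\in\N^k\setminus\{0\}$, $u_i\in\N\cup\{\infty\}$ and $u_i\ge\max\{1,\ell_i\}$.
Put
\[
\kappa=\min_{i\in\supp\ell}\frac{u_i}{\ell_i},\qquad
d=\max_{i\in\supp\ell}\Bigl(\ell_i-1+\sum_{j\ne i}u_j\Bigr).
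\]
Then $\Gamma(Q)=\min\{\kappa,\max\{1,d\}\}$.
\end{theorem}
\begin{proof}
An extendable set $S$ satisfies the upper quotas.
If it also satisfies the lower quotas, then $\rho(S)\le1$.
Otherwise $\rho(S)\le|S|\le d$.
The upper bound now follows from the two special cases of Lemma~\ref{lem:upper}.

In Lemma~\ref{lem:infinity} we have $L\cup K=[k]$.
Choosing $i$ to attain $d$ and letting $q$ tend to $u$ gives $\Gamma(Q)\ge\min\{\kappa,d\}$.
Together with $\Gamma(Q)\ge1$, this is the lower bound.
\end{proof}

The laboratory of the introduction has $\ell=(1,0)$ and $u=(\infty,\infty)$, so its rule has infinite price.
If a team may include at most $u_1$ people from the first group, the price drops to exactly~$u_1$.

The same tools apply to relative constraints.

\begin{corollary}\label{cor:relative}
Let the rule $Q$ consist of $0$ and the solutions of a system of absolute and relative constraints.
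\begin{enumerate}[label=(\roman*)]
\item Suppose that at least two lower quotas are positive. Let $\ell$ and $u$ be the componentwise infimum and supremum of $Q\setminus\{0\}$. Then $\Gamma(Q)=\min_{i\in\supp\ell}u_i/\ell_i$.
\item If no coordinate is bounded on $Q$ and there is at least one relative constraint, then $\Gamma(Q)=\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
In (i), the upper bound is Lemma~\ref{lem:upper}.
Both kinds of constraints are preserved under componentwise minima and maxima.
So $\ell\in Q$, and some sequence in $Q$ tends to~$u$.
Since $|\supp\ell|\ge2$, the second term in Lemma~\ref{lem:infinity} is at least the first, and the lower bound follows.

In (ii), let $q_i\le r_{ij}q_j$ be one of the constraints.
A set $S$ of any size within group $i$ is extendable and has no nonempty allowed subset.
Thus $\rho(S)=|S|$, and Theorem~\ref{thm:estimate} applies.
\end{proof}

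\subsection{Constraints on the Size of a Solution}
For a single group, we can compute the price of every rule.

\begin{theorem}\label{thm:sizes}
Let $Q\subseteq\N$ be a rule with positive elements $\ell=s_1<s_2<\cdots$, and let $u=\sup Q$.
Put $R=\sup_j(s_{j+1}-1)/s_j$, with $R=1$ if $Q=\{0,\ell\}$.
Then
\[
\Gamma(Q)=\min\bigl\{u/\ell,\ \max\{\ell-1,R\}\bigr\}.
\]
\end{theorem}
\begin{proof}
Let $S$ be extendable.
If $|S|<\ell$, then $\rho(S)\le\ell-1$.
Otherwise, let $s_j$ be the largest element of $Q$ with $s_j\le|S|$.
Averaging the constraints of~\eqref{eq:rho} over the subsets of size $s_j$ gives $\rho(S)\le|S|/s_j\le R$.
Lemma~\ref{lem:upper} now gives the upper bound.

Let $\varphi_1$ be a $\gamma$-certificate.
A set of $s_j$ elements of value $1/s_j$ is a tight pattern, so $\varphi_1(1/s_j)\ge1/s_j$.
A set of $s_{j+1}-1$ elements of that value is extendable and satisfies~\eqref{eq:pattern}.
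By~\ref{c2}, we get $\gamma\ge(s_{j+1}-1)/s_j$, and hence $\Gamma(Q)\ge R$.
Lemma~\ref{lem:infinity} gives $\Gamma(Q)\ge\min\{u/\ell,\ell-1\}$.
The larger of these two bounds is at least the claimed value.
\end{proof}

For instance, selecting people in batches of $s$ has price $\frac32$ for $s=2$ and price $s-1$ for $s\ge3$.

The theorem also answers a version of the question in~\cite{HSW} on Pareto fronts, namely the worst-case version in which efficiency is guaranteed in every outcome.
For an independence system $(A,I)$, let $p_U(\ell)$ and $p_R(\ell)$ be the two measures when every nonempty outcome must have at least $\ell$ elements.

\begin{corollary}\label{cor:pareto}
Suppose that all members of $I$ have at most $r$ elements, and let $1\le\ell\le r$.
If $p_U(\ell)>0$, then
\[
\frac{p_R(\ell)}{p_U(\ell)}\le\min\Bigl\{\frac r\ell,\ \max\{1,\ell-1\}\Bigr\}\le\sqrt r .
\]
The first bound is best possible for all $\ell$ and $r$.
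\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:sizes} to $Q=\{0,\ell,\ell+1,\dots,r\}$.
Deleting the sets with more than $r$ elements from an instance of $Q$ does not change $\Mgf$.
\end{proof}

\subsection{Matroids, Independent Sets and Matchings}
In this section, the ground set is partitioned into any number of nonempty groups.
The family $\Mgf$ consists of $\emptyset$ and the solutions that meet given integer quotas $\ell_i$ and $u_i$, where $u_i=\infty$ is permitted.

\begin{theorem}\label{thm:structured}
Suppose that $p_U>0$.
\begin{enumerate}[label=(\roman*)]
\item If the solutions are the independent sets of a matroid, then $p_U=p_R$.
\item If they are the independent sets of a graph with no induced $K_{1,r+1}$, where $r\ge1$, then $p_U\ge p_R/(r+1)$.
\end{enumerate}
In particular, $p_U\ge p_R/3$ in fair matching for edges.
\end{theorem}
\begin{proof}
(i) Let $x$ be the vector with all entries $p_R$.
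It is dominated by the marginals of a lottery on $\Mgf$.
So it lies in the independent set polytope of the matroid and satisfies $x(G_i)\le u_i$.
An optimal uniform lottery avoids $\emptyset$, so $x(G_i)\ge p_U|G_i|\ge\ell_i$.
The matroid polytope and the quota polytope $\{y\in[0,1]^A:\ell_i\le y(G_i)\le u_i\text{ for all }i\}$ are integral generalized polymatroids, and the intersection of two such polyhedra is integral~\cite{FT}.
Hence $x$ is a convex combination of incidence vectors of members of $\Mgf$.

(ii) Take an optimal uniform lottery.
Suppose that for every vertex $a$ its support contains a set $m_a$ with $a\notin m_a$ and $m_a\cup\{a\}\in\Mgf$.
Moving the same small weight from $m_a$ to $m_a\cup\{a\}$, for all $a$, would give a better uniform lottery.
So there is a vertex $a$ for which no such set exists.
Let $G_i$ be its group, and let $N[a]$ consist of $a$ and its neighbors.
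Every $m$ in the support satisfies the lower quotas, so it meets $N[a]$ or has $|m\cap G_i|=u_i$.
Thus the nonnegative additive function
\[
f(m)=|m\cap N[a]|+|m\cap G_i|/u_i
\]
is at least $1$ on the support.
It is at most $r+1$ on all of $\Mgf$.
Taking expectations gives $p_Uf(A)\ge1$ and $p_Rf(A)\le r+1$.

The last statement holds because line graphs have no induced $K_{1,3}$.
\end{proof}

Fair matching for vertices is not an independence system even before quotas are imposed.
We treat it with a theorem of Edmonds and Johnson~\cite{EJ}, see also~\cite[Chapter~36]{Schrijver}.

\begin{theorem}[Edmonds and Johnson]\label{thm:EJ}
Let $B$ be an integer matrix in which the absolute values of each column sum to~$2$, and let $l\le h$ be integer vectors.
The convex hull of the integer solutions of $Bz=0$, $l\le z\le h$ is described by these constraints together with inequalities
\begin{equation}\label{eq:blossom}
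\sum_{j\in F}(h_j-z_j)+\sum_{j\in F'}(z_j-l_j)\ge1
\end{equation}
for certain pairs of disjoint column sets $F,F'$ with $h(F)+l(F')$ odd.
\end{theorem}

Without quotas, the first inequality below is the bound $p_U\ge\frac23$ of~\cite[Corollary~18]{HSW}.

\begin{theorem}\label{thm:matching}
In fair matching for vertices with arbitrary quotas, either $p_U=0$ or
\[
p_U\ge\frac23\min\Bigl\{1,\ \min_i\frac{u_i}{|G_i|}\Bigr\}\ge\frac23\,p_R.
\]
The constant in $p_U\ge\frac23p_R$ is best possible.
\end{theorem}
\begin{proof}
Let the graph be $(V,E)$, and assume that $p_U>0$.
We may replace $u_i$ by $\min\{u_i,|G_i|\}$.
Put $\theta=\min_iu_i/|G_i|\le1$.
Counting the selected vertices of each group gives $p_R\le\theta$.

Consider the equations
\[
\sum_{e\ni v}y_e=x_v\quad(v\in V),\qquad x(G_i)=q_i\quad(i\in[k]),\qquad\sum_iq_i=2\nu,
\]
with the bounds $0\le y_e\le1$, $0\le x_v\le1$, $\ell_i\le q_i\le u_i$ and $0\le\nu\le|V|$.
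This system has the form of Theorem~\ref{thm:EJ}, with $z=(y,x,q,\nu)$ and $l\ge0$.
Its integer solutions correspond to the matchings that meet the quotas.
Let $P$ be their convex hull.
An optimal uniform lottery gives a point $z\in P$ with $x_v=p_U$ for all~$v$.

Suppose that $p_U<\frac23\theta$, and put $\mu=2\theta/(3p_U)>1$.
We claim that $\mu z\in P$, which contradicts the optimality of $p_U$.
The point $\mu z$ satisfies the equations, and $l\le\mu z\le\frac23h$.
Consider an inequality~\eqref{eq:blossom}.
If $h(F)\ge3$, then at $\mu z$ its first sum is at least $h(F)/3\ge1$, and its second sum is nonnegative.
If $h(F)\le2$, write it as
\[
z(F')-z(F)\ge1-h(F)+l(F').
\]
The right-hand side is even and at least $-1$, so it is nonnegative.
The inequality therefore remains true when $z$ is multiplied by~$\mu$.
This proves the claim.

For sharpness, we lengthen the path in~\cite[Figure~1]{HSW}.
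Take a triangle $abc$ with a pendant path $c,v_1,\dots,v_{2n}$, and impose no quotas.
For each of the $n+3$ vertices $a,b,c,v_2,v_4,\dots,v_{2n}$, some matching misses only that vertex.
Hence $p_R\ge1-\frac1{n+3}$.
In a uniform lottery with probability $p$, the edges of the path are used with probabilities $p,0,p,0,\dots$, counted from the leaf.
So $cv_1$ is never used, and at most two vertices of the triangle are covered at a time.
Thus $p\le\frac23$.
This value is attained by choosing a random edge of the triangle and including each edge $v_{2j-1}v_{2j}$ with probability $\frac23$.
Therefore $p_U/p_R\to\frac23$ as $n\to\infty$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have identified all constraints on group counts under which uniform fairness, when positive, equals Rawlsian justice in every independence system.
For quotas and for size constraints we have computed the exact loss.
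Two questions remain.
For rules outside the cases solved above, such as relative constraints with upper quotas and fewer than two lower quotas, our explicit estimate leaves a factor of two.
We do not know whether the exact price of a finite rule is the value of a finite LP.
We also do not know the best constant for fair matching for edges under quotas, where Theorem~\ref{thm:structured} gives the upper bound~$3$.

\section*{Correction to the Introduction}
The introduction states that the case $p_U=0$ occurs for every rule that is not downward closed.
The precise statement, proved in Corollary~\ref{cor:converse}, is that $p_U=0<p_R$ occurs exactly for the rules that omit a unit vector, that is, for the rules that forbid selecting a member of some group alone.
No proof depends on the sentence in the introduction.

\end{document}
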